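\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\one}{\mathbf 1}
\newcommand{\nusim}{\nu^{\mathrm{sim}}}
\newcommand{\lmin}{\lambda^{\perp}_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{sp}

\title{Valuing a Designed Test with a Misspecified Simulator:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

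\begin{abstract}
An operator whose simulator is out of date can refit it from routine operations, or can pay for a randomized test. The main theorem of \citet{parikh2026} compares the two. The test gains nothing when routine data already determine the policy, and it can gain when those data leave a change unidentified or follow a drift with a lag. We reprove the full statement, with the same constants, from three short lemmas. Every bound on the estimation error comes from the slope of a parabola in one variable. Every bound on the gain comes from one backward recursion, together with the classical mixing estimate. The argument also covers every unpenalized fit, and for these fits it removes a conditioning factor from the error bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Operating policies are often computed in a simulator that was fitted to past data. Consider a grocer who sets orders from a model in which demand is low, medium, or high with fixed probabilities. If these probabilities move, the grocer can re-estimate them from daily sales, a strategy called \emph{adaptation}. Sales under the usual orders may fail to separate medium from high demand, however, and an average of past sales trails a demand that is still moving. A one-day \emph{test} of unusual orders at some stores can help in both cases, at the cost of that day's poor orders.

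\citet{parikh2026} make this comparison precise in their Theorem~5. It supports their central claim about when an experiment improves on adaptation, and we take it as their main theorem. Its formal version, in their Appendix~G.5, bounds both the error of the fitted probabilities and the reward that the test adds. Their proof draws on eight lemmas, several of them with multiple parts. We ask: \emph{how much of this apparatus does the comparison require?}

Two observations remove most of it. First, the distance from the fit to the truth can be bounded without solving for the fit. On the segment from the truth to the fit, the fitting criterion is a parabola that is smallest at the far end. The sign of its slope there is the error bound (Lemma~\ref{lem:fit}). The constraint that the fit be a distribution needs no treatment, since the whole segment satisfies it.

Second, each bound on the gain compares two strategies that differ on a single window of periods. What happens after the window is a terminal reward common to both. Working backward from this reward, each period applies a map that cannot increase the distance to its own fixed point. The error can therefore grow only as fast as that fixed point moves (Lemma~\ref{lem:window}). One recursion thus handles a change that has ended, a test that hastens a policy switch, and a test that delays it.

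Section~\ref{sec:related} credits the sources of these ideas. Sections~\ref{sec:setting} and~\ref{sec:problem} set up the model and the comparison, Section~\ref{sec:value} states the theorem and two refinements, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} contains the whole proof of the theorem. Appendix~\ref{app:extra} holds supplements on which that proof does not depend.

\section{Related Work}\label{sec:related}

Three bodies of work bear on our argument: the original proof, error bounds for penalized least squares, and the tracking of slowly changing systems. We take them in turn and then say what is new here.

The model, the theorem, and its constants are due to \citet{parikh2026}, and we know of no other proof. They solve the least-squares problem on the tangent space of the simplex, project the solution in the norm of the Hessian, and separately identify the limit of the fit as the penalty vanishes. For the gain they propagate state distributions forward and combine three estimates: for a window without drift, for a window with drift, and for the periods after the window. We keep their decomposition of the value and their reading of a recorded mean as an age-weighted average. Like them, we use geometric mixing and the Poisson equation.

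Comparing a penalized estimator with points on a segment that ends at it is a standard device, which appears as the two point inequality in \citet{vandegeer2016}. Weighted ridge regression with a drifting parameter has been studied for linear bandits \citep{russac2019}, where \citet{wang2023} simplify the analysis by measuring the drift term in the norm of the design. Our Cauchy--Schwarz step uses the same kind of norm.

The recursion that bounds the distance to a moving fixed point comes from time-varying optimization \citep{simonetto2017}. The closest version is Theorem~1 of \citet{bernstein2018}, whose argument we run backward in time with Lipschitz constant one. Span contraction and the comparison of finite-horizon values with the bias are textbook material \citep{puterman1994}, and Lemma~\ref{lem:mix} is Doeblin's estimate in span form. Slowly varying chains are treated by \citet{benveniste1990}, \citet{zheng2018}, and \citet{walton2020}. Proposition~\ref{prop:lip} is a finite-state instance of known perturbation bounds \citep{schweitzer1968,care2019}.

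None of these tools is new. Our contribution is to reduce the theorem to them, so that one scalar inequality replaces the matrix analysis and one recursion replaces the separate value estimates. Table~\ref{tab:map} in Appendix~\ref{app:proof} compares the two routes. We prove each lemma directly and use no result from the papers above.

\section{Setting}\label{sec:setting}

We follow the model of \citet[Appendix~G.5]{parikh2026}. We describe the units and their record first, then the fit, and then the four assumptions. A norm without a subscript is the maximum norm.

\subsection{Units, Regimes, and Record}

A zone of $n$ units runs over the periods $1,\dots,T$. States and actions range over finite sets, and a \emph{cell} is a state-action pair $z=(x,a)$. Each unit is in one of $K\ge2$ unobserved \emph{regimes} (with one regime there is nothing to estimate). The regime distribution of period $t$ is a point $\nu_t$ of the probability simplex $\Delta_K$, and the simulator's is $\nusim\in\Delta_K$. At a cell $z$, the vector $\theta_z\in\mathbb R^K$ of mean rewards by regime and the next-state distributions $f(\cdot\mid z,k)$ are known. Put $B_\theta:=\max_z\norm{\theta_z}$. A \emph{policy} $\pi$ maps states to actions, and for $\mu\in\Delta_K$ it has the kernel and reward vector
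\[
P_{\pi,\mu}(x,x'):=\sum_k\mu(k)f\big(x'\mid(x,\pi(x)),k\big),\qquad
r_{\pi,\mu}(x):=\theta_{(x,\pi(x))}^\top\mu .
\]

The record is taken in the \emph{population limit}, where expectations replace observations. The mass $q_s(z)$ is the expected number of units at $z$ in period $s$, with a test observation counted $w\ge1$ times and a routine one once. For a memory rate $\omega\in[0,1)$, put
\[
N_t(z):=\sum_{s\le t}(1-\omega)^{t-s}q_s(z),\qquad V_t:=\{z:N_t(z)>0\}.
\]
The sets $V_t$ increase with $t$. A cell $z\in V_t$ has age weights $\omega_{t,s}(z):=(1-\omega)^{t-s}q_s(z)/N_t(z)$, which sum to one over $s\le t$. Its recorded mean and mean age are
\[
\bar m_t(z):=\sum_{s\le t}\omega_{t,s}(z)\,\theta_z^\top\nu_s,\qquad
\bar a_t(z):=\sum_{s\le t}\omega_{t,s}(z)(t-s).
\]

\subsection{The Structural Fit}

Define the residual $e_t\ge0$ and, for a ridge weight $n_0\ge0$, the criterion $J_t$ by
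\[
e_t(\mu)^2:=\sum_{z\in V_t}N_t(z)\big(\bar m_t(z)-\theta_z^\top\mu\big)^2,\qquad
J_t(\mu):=e_t(\mu)^2+n_0\norm{\mu-\nusim}_2^2 .
\]
The \emph{fit} $\hat\nu_t$ minimizes $J_t$ over $\Delta_K$. At $n_0=0$ we allow any minimizer, chosen by a fixed rule. This includes the \emph{ridge limit} $\lim_{n_0\downarrow0}\hat\nu_t$ of the original statement, as one sees by letting $n_0\downarrow0$ in $J_t(\hat\nu_t)\le J_t(\mu)$. The information and the staleness of the record are measured by
\[
H_t:=\sum_{z\in V_t}N_t(z)\theta_z\theta_z^\top,\qquad
\mathcal Q_t:=\sum_{z\in V_t}N_t(z)\bar a_t(z)^2 .
\]
We write $\lmax(H)$ for the largest eigenvalue of $H$, and $\lmin(H)$ for the minimum of $u^\top Hu$ subject to $\norm u_2=1$ and $\one^\top u=0$. For a set $W$ of cells, $G_W$ is the matrix with rows $\theta_z^\top$, $z\in W$, and $\one^\top$.

\subsection{Assumptions}

The first assumption holds throughout, and the others only where they are named.

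\begin{assumption}[Regime structure]\label{asm:regime}
Units do not interfere with one another. Given its state, a unit's regime in period $t$ has distribution $\nu_t$. At cell $z$ in regime $k$, its reward has mean $\theta_z(k)$ and its next state has distribution $f(\cdot\mid z,k)$.
\end{assumption}

\begin{assumption}[Drift]\label{asm:drift}
$\norm{\nu_{t+1}-\nu_t}_1\le\lambda$ for all $t$.
\end{assumption}

\begin{assumption}[Minorization on a set $\Pi_0$ of policies and a set $\mathcal N\subseteq\Delta_K$]\label{asm:minor}
For some $\epsilon\in(0,1]$ and integer $\varrho\ge1$, each product $P_{\pi,\mu_1}\cdots P_{\pi,\mu_\varrho}$ with $\pi\in\Pi_0$ and $\mu_j\in\mathcal N$ has all its rows bounded below by $\epsilon\phi$, where the probability vector $\phi$ may depend on the product. Moreover, the bias defined in \eqref{eq:bias} satisfies $\norm{h_\mu(\pi)-h_{\mu'}(\pi)}\le L_h\norm{\mu-\mu'}_1$ for $\pi\in\Pi_0$ and $\mu,\mu'\in\mathcal N$.
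\end{assumption}

\begin{assumption}[Switch]\label{asm:switch}
After the test period $t_0$, each of the strategies $A$ and $E$ of Section~\ref{sec:problem} deploys a policy $\pi_0$ through its switch time and a policy $\pi_1$ afterward. The two policies are common to both, and the switch times are $t^A,t^E\in\{t_0,\dots,T\}$.
\end{assumption}

Assumption~\ref{asm:regime} lets us average over the regime. If the zone has the state distribution $d_t$, a row vector, and follows $\pi$ in period $t$, then
\begin{equation}\label{eq:flow}
\text{the expected reward per unit is } d_tr_{\pi,\nu_t},\qquad\text{and}\qquad d_{t+1}=d_tP_{\pi,\nu_t}.
\end{equation}
We use only these marginal identities, so the observed process need not be Markov. Assumption~\ref{asm:minor} makes the chains forget their starting state on the time scale $\tau:=\varrho/\epsilon$. With $\varsigma$ the stationary distribution of $P_{\pi,\mu}$, the \emph{average reward} and the \emph{bias} are
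\begin{equation}\label{eq:bias}
g_\mu(\pi):=\varsigma r_{\pi,\mu},\qquad
h_\mu(\pi):=\sum_{s\ge0}\big(P_{\pi,\mu}^sr_{\pi,\mu}-g_\mu(\pi)\one\big).
\end{equation}
Lemma~\ref{lem:mix} shows that both are well defined. We put $\bar h(\pi):=\sup_{\mu\in\mathcal N}\norm{h_\mu(\pi)}$ and $\bar h:=\max_{\pi\in\Pi_0}\bar h(\pi)$. Assumptions~\ref{asm:drift} and~\ref{asm:switch} describe a gradual change to which both strategies respond in the same way, possibly at different times.

\section{The Problem}\label{sec:problem}

A fixed selector assigns to each $\mu\in\Delta_K$ its \emph{plug-in policy} $\pi[\mu]$. Adaptation, $A$, deploys $\pi[\hat\nu_t]$ in period $t+1$. The experiment, $E$, applies the same rule to its own record, except in one period $t_0$. In that period a random cohort of $c\ge1$ units draws its actions uniformly from a declared set. Superscripts indicate whose record is meant.

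Let $Z$ be the set of tested cells, and let $V$ be the support of the routine part of $E$'s record at $t_0$. We require $Z\cap V=\emptyset$. If $c<n$ then $V=V^A_{t_0}$, and if $c=n$ then $V$ consists of the cells visited before $t_0$. In either case
\begin{equation}\label{eq:cover}
V\subseteq V_t^A\quad\text{and}\quad V\cup Z\subseteq V_t^E\qquad(t\ge t_0).
\end{equation}
Let $N_Z(z)$ be the unweighted test mass at $z$, let $N_Z^{\mathrm{tot}}$ be its sum over $Z$, and put $H_Z:=\sum_{z\in Z}N_Z(z)\theta_z\theta_z^\top$. Then $H^E_t=H_V(t)+(1-\omega)^{t-t_0}wH_Z$ for $t\ge t_0$, where $H_V(t)$ collects the routine observations.

The sequence $A\circ d$ runs the test at $t_0$ and otherwise copies the policies of $A$, so it agrees with $E$ through $t_0$. Writing $\mathcal V^\sigma$ for the expected total reward of the zone under $\sigma$, we set
\[
\price:=\mathcal V^A-\mathcal V^{A\circ d},\qquad \Gain:=\mathcal V^E-\mathcal V^{A\circ d}.
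\]
\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Problem statement.} Bound the distance from each strategy's fit to $\nu_t$, and bound the gain of the test, both after a change in $\nu_t$ has ended and while it continues.}}
\end{center}

\section{Value of a Designed Test}\label{sec:value}

\subsection{The Theorem}

The clauses below are numbered as in the original formal statement.

\begin{theorem}[Value of a designed test; \citealp{parikh2026}, Theorem~5]\label{thm:main}
Under Assumption~\ref{asm:regime} the following hold.
\begin{enumerate}
\item[(i)] $\mathcal V^E-\mathcal V^A=\Gain-\price$.

\item[(ii)] Let $\nu_t\equiv\nu$ and $n_0=0$. Suppose that $\pi[\mu]=\pi[\nu]$ for every $\mu\in\Delta_K$ with $\theta_z^\top\mu=\theta_z^\top\nu$ on $V$. Then, whatever the cohort, the weight, and the tested actions, $E$ and $A\circ d$ agree in every period. Hence $\Gain=0$ and $\mathcal V^E-\mathcal V^A=-\price$.

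\item[(iii)] Let $\nu_t\equiv\nu$, $\omega=0$, and $\rank G_{V\cup Z}=K$, and put $\pi^*:=\pi[\nu]$.
\begin{enumerate}
\item[1.] If $n_0=0$, then $\hat\nu^E_t=\nu$ for $t\ge t_0$, and $E$ deploys $\pi^*$ after $t_0$.
\item[2.] If $n_0>0$ and $t\ge t_0$, then
\[
\norm{\hat\nu_t^E-\nu}_2\le\frac{n_0\norm{\nusim-\nu}_2}{\lmin(H_t^E)+n_0},\qquad
\lmin(H_t^E)\ge\lmin\big(H_V(t_0)+wH_Z\big)>0 .
\]
Suppose that the Euclidean distance $R$ from $\nu$ to $\{\mu\in\Delta_K:\pi[\mu]\ne\pi^*\}$ is positive. Then $E$ deploys $\pi^*$ in period $t+1$ if $\lmin(H_t^E)>n_0(\norm{\nusim-\nu}_2/R-1)$.
\item[3.] Suppose that after $t_0$ the strategy $E$ deploys $\pi^*$ and $A$ deploys one policy $\tilde\pi$. Under Assumption~\ref{asm:minor} with $\Pi_0=\{\pi^*,\tilde\pi\}$ and $\mathcal N=\{\nu\}$,
\[
\Gain\ge n(T-t_0)\big(g_\nu(\pi^*)-g_\nu(\tilde\pi)\big)-2n\big(\norm{h_\nu(\pi^*)}+\norm{h_\nu(\tilde\pi)}\big).
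\]
\end{enumerate}

\item[(iv)] Let Assumption~\ref{asm:drift} hold. In items 1 and 2, let $\rank G_{V_t}=K$ for the record concerned.
\begin{enumerate}
\item[1.] For either strategy and $z\in V_t$, the point $\bar\nu_t(z):=\sum_{s\le t}\omega_{t,s}(z)\nu_s\in\Delta_K$ satisfies $\bar m_t(z)=\theta_z^\top\bar\nu_t(z)$ and $\norm{\bar\nu_t(z)-\nu_t}_1\le\lambda\bar a_t(z)$. Moreover,
\[
\norm{\hat\nu_t-\nu_t}_2\le\frac{B_\theta\lambda\sqrt{\lmax(H_t)\mathcal Q_t}+n_0\norm{\nusim-\nu_t}_2}{\lmin(H_t)+n_0}.
\]
If the masses $q_s(z)$ are constant in $s\le t$, then $\bar\nu_t(z)=\bar\nu_t$ and $\bar a_t(z)=\bar a_t$ are free of $z$, and $\hat\nu_t=\bar\nu_t$ at $n_0=0$. In that case $\bar a_t=(t-1)/2$ for $\omega=0$ and a record that starts in period $1$, and $\bar a_t\le(1-\omega)/\omega$ for $\omega>0$.
\item[2.] Let $t\ge t_0$, and suppose that no routine observation falls in $Z$ during $(t_0,t]$. With $\mathcal Q_t^V$ the part of $\mathcal Q^E_t$ from the cells outside $Z$, the bound of item 1 holds for $E$ with
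\[
H_t=H^E_t,\qquad \mathcal Q_t=\mathcal Q_t^V+(1-\omega)^{t-t_0}wN_Z^{\mathrm{tot}}(t-t_0)^2 .
\]
\end{enumerate}
In items 3 and 4, let Assumptions~\ref{asm:minor} and~\ref{asm:switch} hold with $\Pi_0=\{\pi_0,\pi_1\}$ and $\mathcal N\supseteq\{\nu_{t_0},\dots,\nu_T\}$. Let $\delta$ be the minimum of $g_{\nu_t}(\pi_1)-g_{\nu_t}(\pi_0)$ over $\min(t^A,t^E)<t\le\max(t^A,t^E)$, or $0$ if $t^A=t^E$. Put $\kappa_1:=2L_h$ and $\kappa_0:=4\bar h+2B_\theta\varrho/\epsilon$. Then $\kappa_0\le10B_\theta\varrho/\epsilon$, and:
\begin{enumerate}
\item[3.] If $t^E\le t^A$, then $\Gain\ge n(\delta-\kappa_1\lambda)(t^A-t^E)-n\kappa_0$.
\item[4.] If $t^A<t^E$, then $\Gain\le-n(\delta-\kappa_1\lambda)(t^E-t^A)+n\kappa_0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} gives the proof. In words, the test earns the advantage of the better policy for as long as it puts $E$ ahead of $A$, up to a boundary term and a drift term. We have left out hypotheses of the original that play no role, such as the condition that $\tilde\pi$ visits only $V$ and the rank condition in (iv.3) and (iv.4).

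\subsection{Two Refinements}

The first refinement divides the error bound for unpenalized fits by $\sqrt{\lmax(H_t)/\lmin(H_t)}$. This factor can be large when a heavily weighted test is informative in only some directions.

\begin{corollary}[Lag of an unpenalized fit]\label{cor:sharp}
If $n_0=0$ in clause (iv.1) or (iv.2), then
$\norm{\hat\nu_t-\nu_t}_2\le B_\theta\lambda\sqrt{\mathcal Q_t/\lmin(H_t)}$.
\end{corollary}

The second concerns the Lipschitz condition on the bias, which \citet{parikh2026} assume in their formal statement and omit from the version in their main text.

\begin{proposition}[The Lipschitz condition is automatic]\label{prop:lip}
The first part of Assumption~\ref{asm:minor} implies the second, with $L_h=10B_\theta\tau^2$.
\end{proposition}

Both are proved in Appendix~\ref{app:extra}. By the proposition, the main-text version holds as well, with constants that depend only on $B_\theta$ and $\varrho/\epsilon$.

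\section{Conclusion}\label{sec:conclusion}

We asked how much the comparison of a test with adaptation requires. Its estimation half needs only the convexity of the simplex and the Cauchy--Schwarz inequality. Its value half needs the mixing estimate and the fact that a stochastic matrix does not increase the maximum norm. The limits of the original theorem remain. The record is a population limit, the regime distribution does not depend on the state, and the switch times are taken as given. Lemma~\ref{lem:fit} holds for arbitrary recorded means, so it could also serve for sampled records once their residual is bounded.

\appendix

\section{The Fit, the Window, and the Value of a Test}\label{app:proof}

We prove three lemmas and then read off the clauses in order. Table~\ref{tab:map} shows what each lemma replaces.

\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:map}
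\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.41\textwidth}>{\raggedright\arraybackslash}p{0.31\textwidth}@{}}
\toprule
clauses & \citet{parikh2026} & this paper\\
\midrule
(ii), (iii.1) & convergence of the ridge path to a projection onto the identified set & the truth has zero residual, so any minimizer will do\\[3pt]
(iii.2), (iv.1), (iv.2) & inverse Hessian on the tangent space, projection in the Hessian norm, an operator-norm bound & slope of a parabola (Lemma~\ref{lem:fit})\\[3pt]
(iii.3), (iv.3), (iv.4) & mixing, then three forward estimates & mixing (Lemma~\ref{lem:mix}), then one backward recursion (Lemma~\ref{lem:window})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lemmas}

\begin{lemma}[The fit along one segment]\label{lem:fit}
If $\rank G_{V_t}=K$, then $\lmin(H_t)>0$, and for every $n_0\ge0$ and $\mu\in\Delta_K$,
\[
\norm{\hat\nu_t-\mu}_2\le\frac{e_t(\mu)\sqrt{\lmax(H_t)}+n_0\norm{\nusim-\mu}_2}{\lmin(H_t)+n_0}.
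\]
\end{lemma}

\begin{proof}
For a Euclidean unit vector $u$ with $\one^\top u=0$, put $p:=u^\top H_tu=\sum_{z\in V_t}N_t(z)(\theta_z^\top u)^2$. This is positive because $G_{V_t}u\ne0$, which proves the first claim.

If $\hat\nu_t\ne\mu$, write $\hat\nu_t=\mu+\ell u$ with such a $u$ and $\ell>0$. Along this direction,
\[
J_t(\mu+yu)=J_t(\mu)-2\beta y+(p+n_0)y^2,
\]
where $\beta:=\sum_{z\in V_t}N_t(z)\big(\bar m_t(z)-\theta_z^\top\mu\big)\theta_z^\top u+n_0(\nusim-\mu)^\top u$. The segment $0\le y\le\ell$ lies in $\Delta_K$, so on it the parabola is smallest at $y=\ell$, and its slope there is at most zero. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:slope}
(p+n_0)\,\ell\le\beta\le e_t(\mu)\sqrt p+n_0\norm{\nusim-\mu}_2 .
\end{equation}
Now use $p\ge\lmin(H_t)$ on the left and $p\le\lmax(H_t)$ on the right.
\end{proof}

The \emph{span} of a vector is $\spn(v):=\max_xv(x)-\min_xv(x)$. The next lemma uses only the first part of Assumption~\ref{asm:minor}.

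\begin{lemma}[Mixing]\label{lem:mix}
Let $\pi\in\Pi_0$. For $\mu_1,\mu_2,\ldots\in\mathcal N$ and vectors $v_s$ with $\norm{v_s}\le B$,
\begin{equation}\label{eq:mix}
\sum_{s\ge0}\spn\big(P_{\pi,\mu_1}\cdots P_{\pi,\mu_s}v_s\big)\le2B\tau .
\end{equation}
For $\mu\in\mathcal N$, the kernel $P_{\pi,\mu}$ has a unique stationary distribution, the series in \eqref{eq:bias} converges absolutely, and $\norm{h_\mu(\pi)}\le2B_\theta\tau$.
\end{lemma}

\begin{proof}
A stochastic matrix does not increase the span. A product of $\varrho$ of the kernels has the form $\epsilon\one\phi+(1-\epsilon)M$ with $M$ stochastic, so it multiplies the span by at most $1-\epsilon$. Term $s$ of \eqref{eq:mix} is therefore at most $2B(1-\epsilon)^{\lfloor s/\varrho\rfloor}$, and these bounds sum to $2B\tau$.

Let $\varsigma$ be a stationary distribution of the finite chain $P=P_{\pi,\mu}$. For any $v$, the number $\varsigma v=\varsigma P^sv$ is an average of the entries of $P^sv$. Hence
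\begin{equation}\label{eq:dev}
\sum_{s\ge0}\norm{P^sv-(\varsigma v)\one}\le\sum_{s\ge0}\spn(P^sv)\le2\tau\norm v .
\end{equation}
Thus $P^sv\to(\varsigma v)\one$, which determines $\varsigma$. Taking $v=r_{\pi,\mu}$ gives the other two claims.
\end{proof}

\begin{lemma}[Two sequences that differ on one window]\label{lem:window}
Let Assumptions~\ref{asm:drift} and~\ref{asm:minor} hold, let $t_1\le t_2\le T$, and let $\nu_t\in\mathcal N$ for $t_1<t\le T$. Two assignment sequences $\sigma,\sigma'$ agree through $t_1$, follow $\pi$ and $\pi'$ respectively on $(t_1,t_2]$, and both follow $\pi''$ afterward, where $\pi,\pi',\pi''\in\Pi_0$. Then
\[
\Big|\frac{\mathcal V^\sigma-\mathcal V^{\sigma'}}n-\sum_{t_1<t\le t_2}\big(g_{\nu_t}(\pi)-g_{\nu_t}(\pi')\big)\Big|
\le2\bar h(\pi)+2\bar h(\pi')+2L_h\lambda(t_2-t_1)+2B_\theta\tau,
\]
and the last term may be dropped if $t_2=T$.
\end{lemma}

\begin{proof}
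We may assume $t_1<t_2$. By \eqref{eq:flow}, either sequence's reward per unit after $t_2$ is its state distribution at $t_2+1$ times the common vector
\[
\sum_{t_2<t\le T}P_{\pi'',\nu_{t_2+1}}\cdots P_{\pi'',\nu_{t-1}}r_{\pi'',\nu_t}.
\]
This vector has span at most $2B_\theta\tau$ by \eqref{eq:mix}, so it equals $C\one+v$ for a constant $C$ and a vector with $\norm v\le B_\theta\tau$. If $t_2=T$, we take $C=0$ and $v=0$.

Write $P_t,r_t,g_t,h_t$ for the quantities of $\pi$ at $\nu_t$. Starting from $v_{t_2+1}:=v$, define backward
\[
v_t:=r_t-g_t\one+P_tv_{t+1}\qquad(t_1<t\le t_2).
\]
Shifting the index in \eqref{eq:bias} gives $h_t=r_t-g_t\one+P_th_t$, so $h_t$ is a fixed point of this step, and
\[
\norm{v_t-h_t}=\norm{P_t(v_{t+1}-h_t)}\le\norm{v_{t+1}-h_t}.
\]
The right side is at most $\norm v+\bar h(\pi)$ for $t=t_2$, and at most $\norm{v_{t+1}-h_{t+1}}+L_h\lambda$ for $t<t_2$. Iterating down to $t_1+1$ and adding $\norm{h_{t_1+1}}$, we obtain
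\[
\norm{v_{t_1+1}}\le\norm v+2\bar h(\pi)+L_h\lambda(t_2-t_1).
\]
By \eqref{eq:flow}, the reward per unit of $\sigma$ after $t_1$ is $C+\sum_{t_1<t\le t_2}g_t+d_{t_1+1}v_{t_1+1}$, and $|d_{t_1+1}v_{t_1+1}|\le\norm{v_{t_1+1}}$. The same holds for $\sigma'$, with $\pi'$ in place of $\pi$ and with the same $C$ and $v$. The rewards through $t_1$ are equal, so subtraction gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of clause (i)]
The term $\mathcal V^{A\circ d}$ cancels in $\Gain-\price$.
\end{proof}

\begin{proof}[Proof of clause (ii)]
Since $\nu_t\equiv\nu$, either record has $e_t(\nu)=0$. At $n_0=0$ this forces $e_t(\hat\nu_t)=0$, so $\theta_z^\top\hat\nu_t=\theta_z^\top\nu$ on $V_t$. By \eqref{eq:cover} and the hypothesis, both $A$ and $E$ deploy $\pi[\nu]$ after $t_0$. Hence $E$ and $A\circ d$ agree throughout, and clause (i) gives the rest.
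\end{proof}

\begin{proof}[Proof of clause (iii)]
For $t\ge t_0$ we have $\rank G_{V_t^E}=K$ by \eqref{eq:cover}, and $e_t(\nu)=0$. Lemma~\ref{lem:fit} at $\mu=\nu$ gives item 1 when $n_0=0$, and the error bound of item 2 when $n_0>0$. With $\omega=0$ the masses $N_t(z)$ do not decrease, so $\lmin(H_t^E)\ge\lmin(H_{t_0}^E)>0$, where $H^E_{t_0}=H_V(t_0)+wH_Z$. The threshold in item 2 says exactly that the error bound is less than $R$, and then $\pi[\hat\nu_t^E]=\pi^*$. Item 3 is Lemma~\ref{lem:window} for $(\sigma,\sigma')=(E,A\circ d)$ on the window $(t_0,T]$, with $\lambda=0$.
\end{proof}

\begin{proof}[Proof of clause (iv)]
The identity $\bar m_t(z)=\theta_z^\top\bar\nu_t(z)$ holds by linearity. Averaging $\norm{\nu_s-\nu_t}_1\le\lambda(t-s)$ with the age weights gives $\norm{\bar\nu_t(z)-\nu_t}_1\le\lambda\bar a_t(z)$. Hence $|\bar m_t(z)-\theta_z^\top\nu_t|\le B_\theta\lambda\bar a_t(z)$, and so
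\begin{equation}\label{eq:resid}
e_t(\nu_t)\le B_\theta\lambda\sqrt{\mathcal Q_t}.
\end{equation}
Lemma~\ref{lem:fit} at $\mu=\nu_t$ is now the error bound of item 1. Item 2 follows because each $z\in Z$ has mass $(1-\omega)^{t-t_0}wN_Z(z)$, all of it of age $t-t_0$.

If the masses are constant, the weight of age $j$ is proportional to $\zeta^j$ at every cell, where $\zeta:=1-\omega$. Thus $\bar\nu_t$ and $\bar a_t$ are free of $z$. Then $e_t(\bar\nu_t)=0$, and Lemma~\ref{lem:fit} at $\mu=\bar\nu_t$ gives $\hat\nu_t=\bar\nu_t$ for $n_0=0$. For $\omega=0$ the ages $0,\dots,t-1$ have mean $(t-1)/2$. For $\omega>0$ and ages $0,\dots,m$,
\[
\omega\sum_{j=0}^mj\zeta^j=\sum_{j=1}^m\zeta^j-m\zeta^{m+1}\le\zeta\sum_{j=0}^m\zeta^j,
\]
so $\bar a_t\le\zeta/\omega$.

For items 3 and 4, apply Lemma~\ref{lem:window} to the window between the two switch times, with $\pi=\pi''=\pi_1$ and $\pi'=\pi_0$. Take $\sigma$ to be whichever of $E$ and $A\circ d$ switches first ($E$ in a tie), and $\sigma'$ the other. Then
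\[
\mathcal V^\sigma-\mathcal V^{\sigma'}\ge n(\delta-\kappa_1\lambda)\,|t^A-t^E|-n\kappa_0 .
\]
The left side is $\Gain$ in item 3 and $-\Gain$ in item 4. Finally, $\bar h\le2B_\theta\tau$ by Lemma~\ref{lem:mix}, so $\kappa_0\le10B_\theta\tau$.
\end{proof}

\section{Supplementary Proofs}\label{app:extra}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Suppose $\hat\nu_t\ne\nu_t$. At $n_0=0$ and $\mu=\nu_t$, inequality \eqref{eq:slope} gives $\ell\le e_t(\nu_t)/\sqrt p$. Use $p\ge\lmin(H_t)$ and \eqref{eq:resid}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Fix $\pi\in\Pi_0$. Write $P,r,\varsigma,g,h$ for its quantities at $\mu\in\mathcal N$, use primes for $\mu'\in\mathcal N$, and put $\eta:=\norm{\mu-\mu'}_1$. The definitions give $\norm{r-r'}\le B_\theta\eta$ and $\norm{(P-P')v}\le\eta\norm v$. Let $Dv:=\sum_{s\ge0}(P^sv-(\varsigma v)\one)$. By \eqref{eq:dev}, $\norm{Dv}\le2\tau\norm v$. The series also gives $h=Dr$, $D\one=0$, $\varsigma D=0$, and $D(I-P)=(I-P)D=I-\one\varsigma$. Applying $D$ to
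\[
(I-P)(h-h')=r-r'+(P-P')h'-(g-g')\one
\]
yields
\[
h-h'=D\big[r-r'+(P-P')h'\big]-(\varsigma h')\one .
\]
Since $h'=(I-P')D'h'$ and $\varsigma=\varsigma P$, we have $|\varsigma h'|=|\varsigma(P-P')D'h'|\le2\tau\bar h\eta$. Therefore $\norm{h-h'}\le2\tau(B_\theta+2\bar h)\eta\le10B_\theta\tau^2\eta$, because $\bar h\le2B_\theta\tau$ and $\tau\ge1$.
\end{proof}

\paragraph{Existence of the ridge limit.}
Theorem~\ref{thm:main} covers every minimizer at $n_0=0$, so it does not need this limit to exist. We add the usual argument, which \citet{parikh2026} give for a constant regime distribution. The minimizers of $e_t$ over $\Delta_K$ form a compact convex set, with a unique point $\mu^\star$ nearest $\nusim$. For $n_0>0$, the inequalities $J_t(\hat\nu_t)\le J_t(\mu^\star)$ and $e_t(\hat\nu_t)\ge e_t(\mu^\star)$ give $\norm{\hat\nu_t-\nusim}_2\le\norm{\mu^\star-\nusim}_2$. Every limit point as $n_0\downarrow0$ minimizes $e_t$ and obeys this inequality, so it equals $\mu^\star$. By compactness the fits converge to $\mu^\star$.

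\end{document}
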